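\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\stat}{stat}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\newcommand{\op}[1]{\mathcal{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\cX}{\mathscr{X}}
\newcommand{\cY}{\mathscr{Y}}
\newcommand{\cW}{\mathscr{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\demi}{\tfrac12}

\begin{document}

\title{Recovering fundamental solution groups for lossless wave equations
via a generating function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Dower and McEneaney's stationary action
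representation of the group of the wave equation $\ddot x=-\Lambda x$, where
$\Lambda$ is positive and self-adjoint with compact inverse. The proof rests on
one algebraic identity, which says that an explicit quadratic form is a
generating function for the Yosida approximation of the group. This identity
identifies the form with the optimal control kernel on short horizons. For all
but countably many longer horizons, it yields both the concatenation of short
horizon kernels by stationarity and the representation of the approximate
group. Strong convergence to the exact group follows by dominated convergence.
No Hamilton--Jacobi--Bellman equation, Riccati equation or semiconvex duality
is needed. The accompanying application to a two point boundary value problem
is shown to need a further hypothesis, which is identified.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Hamilton's principle describes the motions of a conservative system as the
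stationary points of an action functional. When the action is concave, these
motions solve an optimal control problem, and the flow of the system can be
read off from the value function. Dower and McEneaney \cite{DM19} used this
idea to represent the fundamental solution group of the lossless wave equation
\begin{equation}
  \ddot x=-\Lambda\,x,
  \label{eq:wave}
\end{equation}
in which $\Lambda$ is an unbounded, positive, self-adjoint operator with
compact inverse on a real Hilbert space $\cX$. These assumptions are in force
throughout. Their work builds on the finite dimensional theory of
\cite{MD15,MD17} and on the treatment of the vibrating string in \cite{DM17}.
Related descriptions of stationary trajectories by characteristics appear in
\cite{BDMY}.

Concavity is obtained in \cite{DM19} by replacing $\Lambda$ with its Yosida
approximation $\Lambda(\op{I}+\mu^2\Lambda)^{-1}$, $\mu>0$. The main result
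there has four parts, namely \cite[Theorems 3.3, 4.7, 4.8, 4.9]{DM19}:
\begin{enumerate}[(a)]
\item on horizons shorter than $\mu\sqrt2$, the idempotent (max-plus) kernel of
the control problem is an explicit quadratic form;
\item on longer horizons outside a countable set, the same formula gives the
stationary value of a sum of short horizon kernels;
\item on these horizons, the coefficients of the form represent the approximate
group;
\item along any sequence $\mu\to0$, and on horizons outside a countable set
depending on that sequence, the representation converges strongly to the exact
group.
\end{enumerate}
These are proved below as Theorems \ref{thm:kernel}, \ref{thm:concat},
\ref{thm:group} and \ref{thm:limit}, for every $\mu>0$ and on sets of horizons
containing those of \cite{DM19}. Two slips in the wording of (c) in
\cite{DM19} have to be corrected, see Remark \ref{rem:wording}.

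The earlier proofs reach the kernel through auxiliary control problems with a
free endpoint. In \cite{DM17}, the endpoint constraint is replaced by a
penalty, operator differential equations are solved, and the penalty is sent to
infinity. In \cite{DM19}, part (a) takes a verification theorem for a
Hamilton--Jacobi--Bellman equation, a Riccati system of three operator
equations, a fixed point argument, a coercivity estimate and semiconvex
duality. Part (b) then takes a Diophantine estimate, Schur complement
identities and an induction, and part (d) relies on the Trotter--Kato theorem.
Here the endpoints are kept fixed. A $2\times2$ calculation (Lemma
\ref{lem:key}) shows that the partial gradients of the quadratic form are, up
to sign, the costates at the two ends of a trajectory. Then (a) is an
integration by parts, (b) is a telescoping sum, (c) is a substitution, and (d)
is dominated convergence. No result of \cite{DM19} or \cite{DM17} is used.

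The mechanisms involved are classical in finite dimensions. That the action
generates the flow is due to Hamilton and Jacobi, see \cite{A}. The expansion
of a quadratic action about a classical path, and the action of a single
oscillator, may be found in \cite{FH}. Matching momenta at the junctions of a
broken extremal is the Weierstrass--Erdmann corner condition, familiar from
broken geodesics \cite{M} and exact discrete Lagrangians \cite{MW}; see also
\cite[Section 2.2]{SS}. The contribution of this note is to show that they
suffice for the whole of (a)--(d). They carry over because the approximate
frequencies, together with their limit $1/\mu$, form a compact subset of
$(0,\infty)$, so that the operators needed are bounded by continuity alone.

The exact and approximate groups are computed in Section \ref{sec:groups}.
Section \ref{sec:control} proves (a), and Section \ref{sec:recover} proves
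(b)--(d). Section \ref{sec:TPBVP}, which is not needed for the main result,
revisits the two point boundary value problem (TPBVP) treated as an application
in \cite{DM19}, and Section \ref{sec:conc} concludes. The symbols $\N$, $\Q$,
$\R$ have their usual meanings, $\op{I}$ is the identity, and $\sigma(\cdot)$
denotes the spectrum.

\section{The wave group and its approximation}
\label{sec:groups}

Let $\{\varphi_n\}_{n\in\N}$ be an orthonormal basis of $\cX$ with
$\Lambda\varphi_n=\lambda_n\varphi_n$ and
$0<\lambda_1\le\lambda_2\le\cdots\to\infty$. Put
\[
  \cX_2\doteq\dom\Lambda,\qquad \cX_1\doteq\dom\Lambda^{1/2},\qquad
  \langle x,\xi\rangle_1\doteq\langle\Lambda^{1/2}x,\Lambda^{1/2}\xi\rangle,
  \qquad \cY\doteq\cX_1\times\cX .
\]
The vectors $\tilde\varphi_n\doteq\lambda_n^{-1/2}\varphi_n$ form an
orthonormal basis of $\cX_1$. For $\mu\ge0$, define
\[
  \op{I}_\mu\doteq(\op{I}+\mu^2\Lambda)^{-1},\qquad
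  \op{E}_\mu\doteq\Lambda^{1/2}\op{I}_\mu^{1/2}\Lambda^{1/2},\qquad
  \op{A}^\mu\doteq
  \begin{pmatrix}0&\op{I}_\mu^{1/2}\\-\op{E}_\mu&0\end{pmatrix}.
\]
The operator $\op{A}^0$, with domain $\cX_2\times\cX_1$, is the first order
form of \eqref{eq:wave}. For $\mu>0$, $\op{A}^\mu$ is the bounded approximation
on $\cY$ used in \cite{DM19}. In both cases,
\[
  \op{I}_\mu^{1/2}\varphi_n=\omega_n^\mu\,\tilde\varphi_n,\qquad
  \op{E}_\mu\tilde\varphi_n=\omega_n^\mu\,\varphi_n,\qquad
  \omega_n^\mu\doteq(\lambda_n^{-1}+\mu^2)^{-1/2}.
\]
Identify $\cY$ isometrically with $\ell^2(\N;\mathbb{C})$ by giving $(\xi,p)$
the coordinates
$c_n\doteq\langle\xi,\tilde\varphi_n\rangle_1+i\langle p,\varphi_n\rangle$.
Then $\op{A}^\mu$ is multiplication by $-i\omega_n^\mu$ on its maximal domain,
and so generates the strongly continuous group of isometries
\begin{equation}
  \op{U}_t^\mu:\ (c_n)_{n\in\N}\longmapsto
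  (e^{-i\omega_n^\mu t}c_n)_{n\in\N},\qquad t\in\R.
  \label{eq:U}
\end{equation}
The exact group is $\op{U}_t\doteq\op{U}_t^0$. For $\mu>0$ the group is
uniformly continuous, as $\omega_n^\mu\le1/\mu$.

Now fix $\mu>0$; dependence on $\mu$ is suppressed where convenient. Define a
self-adjoint operator $\op{B}$ on $\cX_1$ by
$\op{B}\tilde\varphi_n\doteq\omega_n^\mu\tilde\varphi_n$. Its spectrum is the
compact set
\[
  \sigma(\op{B})=\{\omega_n^\mu\}_{n\in\N}\cup\{1/\mu\}
  \subset[\omega_1^\mu,1/\mu].
\]
Hence $\op{B}$ and $\op{E}_\mu=\Lambda^{1/2}\op{B}:\cX_1\to\cX$ are bounded and
boundedly invertible. In terms of the position $y$ and the \emph{costate}
$r\doteq\op{E}_\mu^{-1}p\in\cX_1$, the approximate dynamics read
\begin{equation}
  \dot y_s=\op{B}^2r_s,\qquad \dot r_s=-y_s .
  \label{eq:ham}
\end{equation}
A solution of \eqref{eq:ham} is called a \emph{trajectory}. The flow $\Phi_t$
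of \eqref{eq:ham} satisfies
\begin{equation}
  \Phi_t=\begin{pmatrix}\cos(t\op{B})&\op{B}\sin(t\op{B})\\
  -\op{B}^{-1}\sin(t\op{B})&\cos(t\op{B})\end{pmatrix},\qquad
  \op{U}_t^\mu=\diag(\op{I},\op{E}_\mu)\;\Phi_t\,\diag(\op{I},\op{E}_\mu^{-1}).
  \label{eq:Phi}
\end{equation}

\section{The action as a short horizon payoff}
\label{sec:control}

\subsection{Control problem and kernel}

The running payoff is the potential energy minus the approximate kinetic
energy,
\[
  L(x,w)\doteq\demi\|x\|_1^2-\demi\|w\|^2-\tfrac{\mu^2}{2}\|w\|_1^2
  =\demi\|x\|_1^2-\demi\|\op{B}^{-1}w\|_1^2,\qquad x,w\in\cX_1 .
\]
Let $\bar t^\mu\doteq\mu\sqrt2$ and $t\in(0,\bar t^\mu)$. The inputs of finite
integrated kinetic energy form the space $\cW_1\doteq L^2([0,t];\cX_1)$. With
$x_s\doteq\xi+\int_0^s w_\rho\,d\rho$, the value function for a terminal payoff
$\psi$, and the idempotent kernel, are defined for $\xi,\zeta\in\cX_1$ by
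\begin{align}
  W_t(\xi)&\doteq\sup_{w\in\cW_1}
  \Big\{\int_0^tL(x_s,w_s)\,ds+\psi(x_t)\Big\},\nonumber\\
  G_t(\xi,\zeta)&\doteq\sup_{w\in\cW_1}
  \Big\{\int_0^tL(x_s,w_s)\,ds\ \Big|\ x_t=\zeta\Big\}.
  \label{eq:G}
\end{align}
Grouping inputs by their terminal state gives the idempotent convolution
\begin{equation}
  W_t(\xi)=\sup_{\zeta\in\cX_1}\{G_t(\xi,\zeta)+\psi(\zeta)\}.
  \label{eq:conv}
\end{equation}

\subsection{Quadratic representation for \eqref{eq:G}}

Define two sets of horizons by
\[
  \Gamma^\mu\doteq\{t\in\R\mid\sin(\omega t)\ne0\ \ \forall\,
  \omega\in\sigma(\op{B})\},\qquad
  \Omega^\mu\doteq\{t>0\mid\omega t\notin\pi\Q\ \ \forall\,
  \omega\in\sigma(\op{B})\}.
\]
The second is the set used in \cite{DM19}. Each omits only countably many
positive numbers, and
\begin{equation}
  (0,\pi\mu)\subset\Gamma^\mu,\qquad
  \gamma\,\Omega^\mu\subset\Gamma^\mu\quad\text{for all }
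  \gamma\in\Q\setminus\{0\}.
  \label{eq:horizons}
\end{equation}
For $t\in\Gamma^\mu$, put
\begin{gather*}
  \op{P}_t\doteq-\op{B}^{-1}\cot(t\op{B}),\qquad
  \op{Q}_t\doteq\op{B}^{-1}\csc(t\op{B}),\\
  \wt G_t(\xi,\zeta)\doteq\demi\langle\xi,\op{P}_t\xi\rangle_1
  +\langle\xi,\op{Q}_t\zeta\rangle_1
  +\demi\langle\zeta,\op{P}_t\zeta\rangle_1 .
\end{gather*}
That is, $\op{P}_t$ and $\op{Q}_t$ multiply $\tilde\varphi_n$ by
$-\cot(\omega_n^\mu t)/\omega_n^\mu$ and $\csc(\omega_n^\mu t)/\omega_n^\mu$
respectively. The operators $\op{P}_t$, $\op{Q}_t$ and
$\op{Q}_t^{-1}=\op{B}\sin(t\op{B})$ are given by continuous real functions on
the compact set $\sigma(\op{B})$. They are therefore bounded and self-adjoint
on $\cX_1$, and they commute.

\begin{theorem}
\label{thm:kernel}
Given $\mu>0$ and $t\in(0,\bar t^\mu)$, the kernel \eqref{eq:G} satisfies
$G_t(\xi,\zeta)=\wt G_t(\xi,\zeta)$ for all $\xi,\zeta\in\cX_1$. The supremum
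is attained only at $w=\dot y$, where $(y,r)$ is the unique trajectory with
$y_0=\xi$ and $y_t=\zeta$.
\end{theorem}

The only lemma required says that $\wt G_t$ is a generating function for
$\Phi_t$. Gradients are taken with respect to $\langle\cdot,\cdot\rangle_1$.

\begin{lemma}
\label{lem:key}
Given $\mu>0$, $t\in\Gamma^\mu$ and $\xi,\zeta\in\cX_1$, exactly one trajectory
$(y,r)$ has $y_0=\xi$ and $y_t=\zeta$. It satisfies
\begin{gather}
  \nabla_\xi\wt G_t(\xi,\zeta)=r_0,\qquad
  \nabla_\zeta\wt G_t(\xi,\zeta)=-r_t,
  \label{eq:gen}\\
  \wt G_t(\xi,\zeta)=\demi\langle y_0,r_0\rangle_1
  -\demi\langle y_t,r_t\rangle_1 .
  \label{eq:ends}
\end{gather}
\end{lemma}

\begin{proof}
Write $\op{C}\doteq\cos(t\op{B})$ and $\op{S}\doteq\sin(t\op{B})$. By
\eqref{eq:Phi}, a trajectory with $y_0=\xi$ has $y_t=\zeta$ if and only if
$\zeta=\op{C}\xi+\op{B}\op{S}r_0$, that is,
\[
  r_0=\op{Q}_t(\zeta-\op{C}\xi)=\op{P}_t\xi+\op{Q}_t\zeta .
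\]
In that case, as $\op{B}^{-1}\op{S}=\op{Q}_t\op{S}^2$ and
$\op{C}^2+\op{S}^2=\op{I}$,
\[
  -r_t=\op{B}^{-1}\op{S}\xi-\op{C}r_0=\op{Q}_t(\xi-\op{C}\zeta)
  =\op{Q}_t\xi+\op{P}_t\zeta .
\]
These two equations are \eqref{eq:gen}. Pairing them with $\xi/2$ and $\zeta/2$
and adding gives \eqref{eq:ends}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Fix $\xi,\zeta\in\cX_1$. As $t\in\Gamma^\mu$ by \eqref{eq:horizons}, Lemma
\ref{lem:key} provides $(y,r)$. The paths admissible in \eqref{eq:G} are
$x=y+h$, with $h_s=\int_0^s\dot h_\rho\,d\rho$, $\dot h\in\cW_1$ and $h_t=0$.
Expanding the squares and using \eqref{eq:ham},
\[
  L(x,\dot x)-L(h,\dot h)
  =\langle y,\demi y+h\rangle_1-\langle r,\demi\dot y+\dot h\rangle_1
  =-\tfrac{d}{ds}\langle r,\demi y+h\rangle_1
\]
almost everywhere. Since $h_0=h_t=0$, the right-hand side integrates to
$\wt G_t(\xi,\zeta)$ by \eqref{eq:ends}. Also
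$\|h_s\|_1^2\le s\,\|\dot h\|_{\cW_1}^2$ by Cauchy--Schwarz, and
$\|\op{B}^{-1}\dot h_s\|_1\ge\mu\|\dot h_s\|_1$. Hence
\[
  \int_0^tL(x_s,\dot x_s)\,ds-\wt G_t(\xi,\zeta)
  =\int_0^tL(h_s,\dot h_s)\,ds
  \le\Big(\frac{t^2}{4}-\frac{\mu^2}{2}\Big)\|\dot h\|_{\cW_1}^2 .
\]
The left-hand side is thus zero for $h=0$ and, as $t<\mu\sqrt2$, negative
otherwise.
\end{proof}

\section{Group recovery via stationarity}
\label{sec:recover}

\subsection{Concatenation of horizons}

On longer horizons, maximisation is replaced by the operation $\stat$ of
\cite{MD17}. A point is \emph{stationary} for a functional $F$ if the
Fr\'echet derivative of $F$ vanishes there, and $\stat F$ is the set of values
of $F$ at such points. A singleton is identified with its element.

\begin{theorem}
\label{thm:concat}
Given $\mu>0$ and $N\ge2$, suppose that $\tau_1,\dots,\tau_N$ and their sum $t$
lie in $\Gamma^\mu$. Then, for all $\xi,\zeta\in\cX_1$, with $\eta_0\doteq\xi$
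and $\eta_N\doteq\zeta$,
\begin{equation}
  \wt G_t(\xi,\zeta)=\stat_{\eta\in(\cX_1)^{N-1}}\
  \sum_{k=1}^N\wt G_{\tau_k}(\eta_{k-1},\eta_k),
  \label{eq:concat}
\end{equation}
and the stationary point is unique. In particular, if $t\in\Omega^\mu$,
$\tau\doteq t/N<\bar t^\mu$ and $m\in\{1,\dots,N-1\}$, then
\begin{equation}
  \wt G_t(\xi,\zeta)
  =\stat_{\eta\in(\cX_1)^{N-1}}\sum_{k=1}^NG_\tau(\eta_{k-1},\eta_k)
  =\stat_{\eta\in\cX_1}
  \big\{\wt G_{m\tau}(\xi,\eta)+\wt G_{t-m\tau}(\eta,\zeta)\big\},
  \label{eq:equal}
\end{equation}
and the last $\stat$ is attained at
$\eta_m^*=-(\op{P}_{m\tau}+\op{P}_{t-m\tau})^{-1}
(\op{Q}_{m\tau}\xi+\op{Q}_{t-m\tau}\zeta)$.
\end{theorem}

\begin{proof}
Fix $\xi,\zeta$, let $F(\eta)$ denote the sum in \eqref{eq:concat}, and put
$t_k\doteq\tau_1+\dots+\tau_k$, $t_0\doteq0$. Given $\eta$, Lemma \ref{lem:key}
provides for each $k$ a unique trajectory with position $\eta_{k-1}$ at time
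$t_{k-1}$ and position $\eta_k$ at time $t_k$. Denote its costate by $r^k$. By
\eqref{eq:gen},
\[
  \nabla_{\eta_k}F(\eta)=r^{k+1}_{t_k}-r^k_{t_k},\qquad 1\le k<N .
\]
So $\eta$ is stationary if and only if consecutive trajectories agree in both
position and costate at their junction, that is, if and only if all $N$
trajectories coincide. As $t\in\Gamma^\mu$, exactly one trajectory $(y,r)$ has
$y_0=\xi$ and $y_t=\zeta$. Hence there is exactly one stationary point, namely
$\eta_k^*=y_{t_k}$. At this point the sum telescopes by \eqref{eq:ends}:
\[
  F(\eta^*)=\demi\sum_{k=1}^N
  \big(\langle y_{t_{k-1}},r_{t_{k-1}}\rangle_1
  -\langle y_{t_k},r_{t_k}\rangle_1\big)=\wt G_t(\xi,\zeta).
\]
This proves \eqref{eq:concat}. Both equalities in \eqref{eq:equal} are
instances of it, by \eqref{eq:horizons} and Theorem \ref{thm:kernel}. In the
second, stationarity reads
$(\op{P}_{m\tau}+\op{P}_{t-m\tau})\eta+\op{Q}_{m\tau}\xi
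+\op{Q}_{t-m\tau}\zeta=0$. The identity
$\cot a+\cot b=\sin(a+b)/(\sin a\sin b)$ shows that
$\op{P}_{m\tau}+\op{P}_{t-m\tau}
=-\op{Q}_{m\tau}\op{Q}_{t-m\tau}\op{Q}_t^{-1}$ is boundedly invertible, which
gives the formula for $\eta_m^*$.
\end{proof}

\subsection{Representation and strong limit}

The operators proposed in \cite{DM19} as prototypes for the group are built
from the coefficients of the kernel. They are defined here for every
$t\in\Gamma^\mu$ by
\begin{equation}
  \wt{\op{U}}_t^\mu\doteq\begin{pmatrix}
  -\op{Q}_t^{-1}\op{P}_t&\op{Q}_t^{-1}\op{E}_\mu^{-1}\\[1mm]
  -\op{E}_\mu\op{Q}_t\big(\op{I}-[\op{Q}_t^{-1}\op{P}_t]^2\big)&
  -\op{E}_\mu\op{P}_t\op{Q}_t^{-1}\op{E}_\mu^{-1}\end{pmatrix}.
  \label{eq:proto}
\end{equation}
They are tied to the control problem through the terminal payoffs
$\psi_v(\zeta)\doteq\langle\zeta,\op{E}_\mu^{-1}v\rangle_1$, $v\in\cX$, and the
stationary counterpart of \eqref{eq:conv},
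\begin{equation}
  \wt W_t(\xi)\doteq\stat_{\zeta\in\cX_1}
  \{\wt G_t(\xi,\zeta)+\psi_v(\zeta)\}.
  \label{eq:Wstat}
\end{equation}

\begin{theorem}
\label{thm:group}
Given $\mu>0$, the following hold.
\begin{enumerate}[(i)]
\item $\wt{\op{U}}_t^\mu=\op{U}_t^\mu$ for all $t\in\Gamma^\mu$, and in
particular whenever $|t|\in(0,\bar t^\mu)\cup\Omega^\mu$.
\item The operators $\wt{\op{U}}_{\pm t}^\mu$, $t\in\Omega^\mu$, generate under
composition exactly the uniformly continuous group $\{\op{U}_t^\mu\}_{t\in\R}$.
\item For $t\in(0,\bar t^\mu)\cup\Omega^\mu$, $\xi\in\cX_1$ and $v\in\cX$, the
only stationary point in \eqref{eq:Wstat} is
$\zeta^*=-\op{P}_t^{-1}(\op{Q}_t\xi+\op{E}_\mu^{-1}v)$, and
\begin{equation}
  \begin{pmatrix}\zeta^*\\v\end{pmatrix}=\wt{\op{U}}_t^\mu
  \begin{pmatrix}\xi\\\op{E}_\mu\nabla\wt W_t(\xi)\end{pmatrix}.
  \label{eq:read}
\end{equation}
If $t<\bar t^\mu$, then $\zeta^*$ is the maximiser in \eqref{eq:conv} for
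$\psi=\psi_v$, and $\wt W_t=W_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) With $\op{C},\op{S}$ as in the proof of Lemma \ref{lem:key},
$-\op{Q}_t^{-1}\op{P}_t=\op{C}$, $\op{Q}_t^{-1}=\op{B}\op{S}$ and
$\op{Q}_t(\op{I}-\op{C}^2)=\op{B}^{-1}\op{S}$. Substitution turns
\eqref{eq:proto} into \eqref{eq:Phi}.

(ii) By (i), all products lie in the stated group. Conversely, fix $t\in\R$.
For all but countably many $s>|t|$, both $s$ and $s+t$ lie in $\Omega^\mu$, and
then $\op{U}_t^\mu=\wt{\op{U}}_{s+t}^\mu\,\wt{\op{U}}_{-s}^\mu$.

(iii) By \eqref{eq:horizons} and $2\sqrt2<\pi$, the horizon $2t$ lies in
$\Gamma^\mu$. So $\cos(\omega t)\ne0$ on $\sigma(\op{B})$, and $\op{P}_t$ is
boundedly invertible. The stationarity condition
$\nabla_\zeta\wt G_t(\xi,\zeta)=-\op{E}_\mu^{-1}v$ therefore has the unique
solution $\zeta^*$, which is a continuous affine function of $\xi$. The chain
rule and stationarity give $\nabla\wt W_t(\xi)=(\nabla_\xi\wt G_t)(\xi,\zeta^*)$.
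By \eqref{eq:gen}, the trajectory from $\xi$ to $\zeta^*$ thus has
$r_0=\nabla\wt W_t(\xi)$ and $r_t=\op{E}_\mu^{-1}v$, which is \eqref{eq:read}
by (i). If $t<\bar t^\mu$, then $0<\omega t<\pi/2$ on $\sigma(\op{B})$, so that
$\op{P}_t$ is negative definite and $\zeta^*$ is the maximiser. Theorem
\ref{thm:kernel} and \eqref{eq:conv} give $\wt W_t=W_t$.
\end{proof}

\begin{remark}
\label{rem:wording}
In \cite[Theorem 4.8]{DM19}, the set
$\{\wt{\op{U}}_{\pm t}^\mu\}_{t\in\Omega^\mu}$ is itself described as a group.
This must be read as in (ii), since by \eqref{eq:U} the set does not contain
the identity. Also, the extension to negative horizons is printed there as
$\wt{\op{U}}_t^\mu\doteq\wt{\op{U}}_{-t}^\mu$. As
$\op{U}_t^\mu\ne\op{U}_{-t}^\mu$ for $|t|\in\Omega^\mu$, an inverse is required
on the right-hand side, and this is what \eqref{eq:proto} provides.
\hfill$\square$
\end{remark}

The last step is to let $\mu$ tend to zero.

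\begin{theorem}
\label{thm:limit}
Given $u\in\cY$ and $T>0$,
$\lim_{\mu\to0}\sup_{|t|\le T}\|\op{U}_t^\mu u-\op{U}_tu\|_\cY=0$.
Consequently, for any positive sequence $\mu_j\to0$,
\[
  \lim_{j\to\infty}\|\wt{\op{U}}_t^{\mu_j}u-\op{U}_tu\|_\cY=0
\]
for every $t\in\bigcap_j\Gamma^{\mu_j}$. This set has countable complement in
$\R$ and contains $\bigcap_j\Omega^{\mu_j}$.
\end{theorem}

\begin{proof}
Fix $u$, with coordinates $(c_n)\in\ell^2$. By \eqref{eq:U},
\[
  \sup_{|t|\le T}\|\op{U}_t^\mu u-\op{U}_tu\|_\cY^2
  \le\sum_{n=1}^\infty\min\{4,\,T^2|\omega_n^\mu-\omega_n^0|^2\}\,|c_n|^2 .
\]
Each term tends to zero with $\mu$ and is at most $4|c_n|^2$, so the sum tends
to zero. The second assertion follows by Theorem \ref{thm:group}(i).
\end{proof}

This completes the proof of (a)--(d).

\section{Application to a TPBVP}
\label{sec:TPBVP}

Given $t>0$ and $x,z\in\cX_2$, the TPBVP for \eqref{eq:wave} asks for
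$p\in\cX$ such that $\op{U}_t(x,p)$ has position $z$.

\subsection{A criterion for convergence}

Fix a positive sequence $\mu_j\to0$ and a positive
$t\in\bigcap_j\Gamma^{\mu_j}$. By Lemma \ref{lem:key}, the same problem for
$\op{U}_t^{\mu_j}$ has the unique solution
$p^j\doteq\op{E}_{\mu_j}(\op{P}_t^{\mu_j}x+\op{Q}_t^{\mu_j}z)$. With
$x_n\doteq\langle x,\tilde\varphi_n\rangle_1$ and
$z_n\doteq\langle z,\tilde\varphi_n\rangle_1$, its coordinates are
\begin{equation}
  \langle p^j,\varphi_n\rangle
  =\frac{z_n-x_n\cos(\omega_n^{\mu_j}t)}{\sin(\omega_n^{\mu_j}t)} .
  \label{eq:pj}
\end{equation}
It is asserted in \cite[Lemma 5.2, Theorem 5.3]{DM19} that, outside a countable
set of horizons, $p^j$ always converges to a solution of the TPBVP. In fact, a
quantitative hypothesis is needed.

\begin{theorem}
\label{thm:TPBVP}
Given $\{\mu_j\}$ and $t$ as above, the sequence $\{p^j\}$ converges in $\cX$
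for all $x,z\in\cX_2$ if and only if
\[
  \delta\doteq\inf_{j,n\in\N}\sqrt{\lambda_n}\,|\sin(\omega_n^{\mu_j}t)|>0 .
\]
In that case the limit $p$ solves the TPBVP, and both
$\op{U}_s^{\mu_j}(x,p^j)$ and $\op{U}_s(x,p^j)$ converge to $\op{U}_s(x,p)$,
uniformly in $s\in[0,t]$.
\end{theorem}

\begin{proof}
Suppose that $\delta>0$. Then $\sin(\omega_n^0t)\ne0$ for each $n$, so each
coordinate \eqref{eq:pj} converges as $j\to\infty$. The coordinates are
dominated by the square summable sequence
$\delta^{-1}\sqrt{\lambda_n}\,(|x_n|+|z_n|)$, so $p^j$ converges to some
$p\in\cX$. As the groups consist of isometries, Theorem \ref{thm:limit} gives
the stated uniform convergence. Taking $s=t$ shows that $p$ solves the TPBVP.

Conversely, take $x=0$ and equip $\cX_2$ with the norm $\|\Lambda z\|$. By
\eqref{eq:pj}, the bounded map $z\mapsto p^j$ from $\cX_2$ to $\cX$ has norm
$\sup_n(\sqrt{\lambda_n}\,|\sin(\omega_n^{\mu_j}t)|)^{-1}$. If these maps
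converge pointwise, the uniform boundedness principle gives $\delta>0$.
\end{proof}

\subsection{Example}

The obstruction is the classical small denominator phenomenon for the vibrating
string \cite{BD}; see also \cite{GKCW}. Let $\Lambda\doteq-\partial^2$ on
$L^2(0,1)$ with Dirichlet boundary conditions, so that $\omega_n^0=n\pi$. Let
$t>0$ be a Liouville number. Then $t$ is irrational, and there are integers
$n_1<n_2<\cdots$ with $0<n_k|\sin(n_k\pi t)|\le2^{-k}$. Select
\[
  x\doteq0,\qquad
  z\doteq\sum_{k=1}^\infty\sin(n_k\pi t)\,\tilde\varphi_{n_k}\in\cX_2 .
\]
By \eqref{eq:U}, a solution $p$ of the TPBVP would satisfy
$\langle p,\varphi_{n_k}\rangle=1$ for every $k$, which is impossible in $\cX$.
As there are uncountably many Liouville numbers, removing countably many
horizons does not ensure solvability. For the same $t$, the numbers
$\csc(\omega_n^0t)/\omega_n^0$ are unbounded, so the bound uniform in
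$\mu\in[0,1]$ stated in \cite[Lemma 4.3]{DM19} also fails. The proof of
(a)--(d) given above is unaffected, because it needs $\op{P}_t$ and $\op{Q}_t$
to be bounded only for each fixed $\mu>0$.

\section{Conclusions}
\label{sec:conc}

The stationary action representation of the wave group follows from the fact
that the quadratic kernel is a generating function for the approximate flow.
The value of the kernel is a boundary term, which identifies it with the
optimal payoff on short horizons and makes it additive along trajectories. Its
gradients are costates, so stationarity at the junctions joins short
trajectories into a single long one. The limit $\mu\to0$ is taken in the
groups, which are isometric, rather than in the kernels, which need not remain
bounded. For this reason small denominators play no part in the representation,
and arise only when the exact TPBVP is to be solved.

\end{document}
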